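# Long Steps in Chambolle's Algorithm for Total Variation Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chambolle proved that his semi-implicit dual iteration for total variation denoising converges with a constant step τ ≤ 1/8. We construct an explicit sequence of steps whose average tends to infinity, and with which the same iteration converges for every image. The sequence depends neither on the image, nor on its size N × N, nor on the parameter λ. The squared error is eventually at most 800λ²N² divided by the sum of the steps taken, a sum which grows faster than n(log n)^s for every s. This estimate holds for n ≥ CN⁵, where C depends on the range of the nonzero gradients of the solution, relative to λ.

**Keywords:** total variation, denoising, dual algorithm, long steps, angle-bounded operators

## 1. Introduction

A standard way to solve the denoising problem of Rudin, Osher and Fatemi [13] is the dual iteration of Chambolle [7]. Theorem 3.1 of [7] gives its convergence for τ ≤ 1/8, and the author reports that the practical limit seems to be 1/4. A larger constant step should not be expected: near zero data the iteration linearizes to the explicit heat scheme, which is unstable on large grids if τ > 1/4.

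We show that this barrier disappears when the step varies. Keeping the formula of [7], with no line search, projection or momentum, we prescribe steps whose average is unbounded. After an initial phase, the error obeys the bound that one would get by covering the same total time with small steps.

Long steps are known to accelerate gradient and proximal gradient methods [1, 4, 10, 14]. The semi-implicit update is not of this type, since the map a ↦ a − |a|p which drives it is not a gradient. We prove that this map is *angle-bounded*, and that this weaker property suffices for a recursive construction of long steps. The result is stated in Section 3, and Sections 4 and 5 prove the estimate on which it rests.

## 2. Notations and Preliminary Remarks

We use the setting of [7]: X = ℝ^{N×N}, Y = X × X, ∇ : X → Y is the forward difference gradient, and div = −∇\*. Norms are Euclidean, and a pixel is denoted by z. The only property of the discretization that we need is ‖div p‖² ≤ 8‖p‖². Given g ∈ X and λ > 0, let u be the minimizer of

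$$\frac{\|u-g\|^2}{2\lambda}+\sum_z|(\nabla u)_z| .$$

Let P = {p ∈ Y : |p_z| ≤ 1 for all z}, K = div P, and

$$F(p)=\tfrac12\|\operatorname{div}p-g/\lambda\|^2,\qquad a(p)=\nabla(\operatorname{div}p-g/\lambda).$$

If p\* minimizes F on P, then g − u = λ div p\* is the projection π_{λK}(g), see [7]. We set a\* = a(p\*) = −∇u/λ and r_z = |a\*_z|. Optimality means that a\*_z = r_z p\*_z. Hence for p ∈ P the excess e(p) = F(p) − F(p\*) satisfies

$$e(p)=\tfrac12\|\operatorname{div}(p-p^*)\|^2+\sum_z r_z(1-p_z^*\cdot p_z)\ \ge\ \tfrac12\|\operatorname{div}(p-p^*)\|^2+\tfrac12\sum_z r_z|p_z-p_z^*|^2. \tag{1}$$

Let Λ ≥ 1 be any number such that **all nonzero r_z lie in [1/Λ, Λ]**. Such a number always exists, and the algorithm does not use it. By (1), e ≤ 18ΛN² on P. The letters C, c stand for positive absolute constants, and C_Λ, c_Λ for constants depending only on Λ.

One step of size τ from p ∈ P, with a = a(p), is

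$$p_z^+=\frac{p_z+\tau a_z}{1+\tau|a_z|},\qquad\text{that is,}\qquad d_z:=p_z^+-p_z=\tau(a_z-|a_z|p_z^+). \tag{2}$$

It preserves P. With γ_z = |a_z| − a_z·p_z, we have a_z·d_z = τ|a_z|γ_z/(1 + τ|a_z|) ≥ 0. We call Δ = ⟨a, d⟩ the *dissipation* of the step. Then

$$F(p^+)=F(p)-\Delta+\tfrac12\|\operatorname{div}d\|^2,\qquad (1/\tau+|a_z|)\,|d_z|^2\le 2\,a_z\cdot d_z . \tag{3}$$

The inequality follows from the identity, valid for a, p ∈ ℝ²,

$$2\,a\cdot(a-|a|p)=\big|a-|a|p\big|^2+(1-|p|^2)|a|^2 . \tag{4}$$

If τ|a_z| > 1, then γ_z ≤ 2a_z·d_z. Otherwise γ_z² ≤ 2|a_z|γ_z ≤ 4a_z·d_z/τ. By convexity of F, we get for every τ > 0

$$e(p)\le\langle a,p^*-p\rangle\le\sum_z\gamma_z\le 2N\sqrt{\Delta/\tau}+2\Delta . \tag{5}$$

A step of size 1/16 will be called a *unit step*. By (3) it lowers F by at least Δ/2. Thus Δ ≤ 36ΛN², and (5) gives e(p) ≤ 20N√(ΛΔ). So 1/e increases by at least 1/(800ΛN²), and after ℓ unit steps from any point of P,

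$$e\le 800\,\Lambda N^2/\ell . \tag{6}$$

The second inequality in the next lemma is angle-boundedness, in the sense of Brezis and Browder [6].

**Lemma 2.1.** *Let p ∈ ℝ², |p| ≤ 1, and φ(a) = a − |a|p. For a₁, a₂, a₃ ∈ ℝ², put D = (φ(a₁) − φ(a₂))·(a₁ − a₂). Then*

$$|\varphi(a_1)-\varphi(a_2)|^2\le 2D,\qquad (\varphi(a_3)-\varphi(a_2))\cdot(a_1-a_3)\le 10\,D .$$

**Proof:** The first inequality says that a ↦ |a|p is 1-Lipschitz. The second is affine in p, so we may assume |p| = 1, and then p = (1, 0).

Write a_i = (x_i, y_i), ℓ_i = |a_i| − x_i and k_i = |a_i| + x_i. Then φ(a_i) = (−ℓ_i, y_i), x_i = (k_i − ℓ_i)/2 and k_iℓ_i = y_i². Let α = √(ℓ₂k₁) and β = √(ℓ₁k₂), so that αβ = |y₁y₂|. Expanding gives

$$2D=(y_1-y_2)^2+(\ell_1-\ell_2)^2+\omega,\qquad \omega=\alpha^2+\beta^2-2y_1y_2\ge(\alpha-\beta)^2 .$$

The quantity to be bounded is

$$(y_3-y_2)(y_1-y_3)+\tfrac12(\ell_2-\ell_3)(k_1-k_3)+\tfrac12(\ell_3-\ell_2)(\ell_1-\ell_3).$$

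Its last term is at most (ℓ₁ − ℓ₂)²/8. The number √(αβ) lies between α and β, and also between |y₁| and |y₂|. Hence |α − |y₂|| ≤ s, where s = √ω + |y₁ − y₂|. With m = |y₃ − y₂|, the arithmetic-geometric mean inequality gives

$$(\ell_2-\ell_3)(k_1-k_3)\le(\alpha-|y_3|)^2\le(m+s)^2 .$$

The first two terms therefore add up to at most

$$ms-m^2+\tfrac12(m+s)^2\le\tfrac52s^2\le5\omega+5(y_1-y_2)^2 .$$

The total is at most 10D. □

## 3. The Algorithm

A *word* is a finite list of positive integers. The letter h stands for a step (2) of size h/16, which is called *long* if h > 1. The *length* of a word is its number of letters, and its *duration* is their sum.

Let q ≥ 3 be an integer and b a positive multiple of q. We set W₀ = (1). If W_j has duration T_j, we define

$$W_{j+1}=\Big(\underbrace{1,\dots,1}_{b^4T_j},\ \underbrace{W_j,\dots,W_j}_{b^5\text{ copies}},\ \underbrace{1,\dots,1}_{b^4T_j},\ \frac{b^5T_j}{q}\Big). \tag{7}$$

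Then (1 + 1/q)b⁵T_j ≤ T_{j+1} ≤ 2b⁵T_j. The ratio ρ_j of length to duration satisfies ρ_{j+1} ≤ (ρ_j + 3/b)/(1 + 1/q), so that

$$\rho_j\le(1+1/q)^{-j}+3q/b. \tag{8}$$

For k ≥ 1 let

$$q_k=\lceil\log(k+8)\rceil,\qquad m_k=\big\lceil\sqrt k/\log(k+8)\big\rceil .$$

We denote by W^{(k)} the word W_j obtained with q = q_k, b = q_k2^{m_k} and j = q_km_k. By (8), its letters have average at least 2^{m_k}/4. Its duration T^{(k)} is at most (2b⁵)^j, hence

$$\log T^{(k)}=O(k/\log k)=o(k). \tag{9}$$

*Stage k* consists of 2^k unit steps, followed by the least number of copies of W^{(k)} that contain at least 4^k letters. Running stages 1, 2, 3, … in turn defines the steps τ₀, τ₁, …. The algorithm is p⁰ = 0 and

$$p_z^{n+1}=\frac{p_z^n+\tau_n(\nabla(\operatorname{div}p^n-g/\lambda))_z}{1+\tau_n|(\nabla(\operatorname{div}p^n-g/\lambda))_z|}.$$

We write uⁿ = g − λ div pⁿ and t_n = τ₀ + … + τ_{n−1}.

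**Theorem 3.1.** *For all large n the average step satisfies*

$$\frac{t_n}{n}\ \ge\ \exp\Big(c\,\frac{\sqrt{\log n}}{\log\log n}\Big).$$

*For every N, g and λ, the sequence λ div pⁿ converges to π_{λK}(g). Moreover, for all n ≥ C_Λ N⁵,*

$$e(p^n)\le\frac{400\,N^2}{t_n},\qquad \|u^n-u\|^2\le\frac{800\,\lambda^2N^2}{t_n}.$$

The theorem follows from an estimate for a single word, proved in Section 5.

**Proposition 3.2.** *There are absolute constants q₁ and κ with the following property. Let q ≥ max(q₁, 36Λ), and let W_j be a word (7), of duration T. Run it from a point p̄ ∈ P with e(p̄) ≤ c_Λ T^{−κ}. Then every iterate has excess at most 2e(p̄), and the last one has excess at most*

$$e(\bar p)-\frac{T}{16}\,\frac{e(\bar p)^2}{100N^2}.$$

**Proof of Theorem 3.1:** If the index n belongs to stage k ≥ 2, then 4^{k−1} ≤ n ≤ C4^k by (9). Stage k − 1 alone contributes at least c4^k2^{m_{k−1}} to t_n. This proves the first claim.

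By (6), the unit steps that open stage k bring the excess below 800ΛN²2^{−k}, whatever happened before. In view of (9), there is k₀ with 2^{k₀} ≤ C_Λ N^{2.2} such that, for every k ≥ k₀, Proposition 3.2 applies to the first copy of W^{(k)}. It then applies to all the following copies in that stage.

From stage k₀ on, each completed copy of duration T thus increases 1/e by at least (T/16)/(100N²), and the opening unit steps do not decrease 1/e. (If e vanishes, the iteration is stationary.) Consequently

$$e(p^n)\le200N^2/t_n',$$

where t′_n is the sum of the steps in the copies completed since the beginning of stage k₀.

By (9), the steps before stage k₀ add up to at most C4^{1.1k₀} ≤ C_Λ N⁵. The other steps not counted in t′_n add up to at most C2^k ≤ C√n. Since t_n ≥ n/16, we have t′_n ≥ t_n/2 for n ≥ C_Λ N⁵, with a larger C_Λ. This gives the bound on e(pⁿ). The bound on uⁿ − u, and the convergence, follow from (1). □

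*Remark.* With constant steps τ ≤ 1/8 one has t_n ≤ n/8, and the same kind of argument gives only a bound of order N²/n, as in (6). Theorem 3.1 gains more than any power of log n over this bound, starting at an index polynomial in N when Λ is fixed. It does not enlarge the range of admissible *constant* steps, and it gives no estimate during the initial phase. The words (7) are very long, and we do not propose them for practical use.

*Remark.* Variable steps for linear problems go back to Richardson's method, see Young [14], and are used for diffusion filters in [9]. For smooth convex minimization, the use of occasional long steps and of recursive schedules is due to Grimmer [10] and to Altschuler and Parrilo [1]. An infinite schedule made of repeated finite blocks appears in [16]. We borrow these ideas.

The closest result is that of Bok and Altschuler [4], who obtain a polynomial gain for proximal gradient descent. It covers the *projected* variant of the dual iteration [8], which also converges for constant τ < 1/4 [2] and reaches the rate 1/n² with momentum [3]. These are different iterations, and their accelerated rates are better than ours. The proofs use proximal inequalities that are not available for (2). Large steps for Chambolle-type updates have been used together with a line search in [15]. We know of no earlier convergence theorem for (2) with prescribed steps of average above 1/4.

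## 4. Long Steps for Angle-Bounded Operators

In this section V is a real vector space with a symmetric positive semidefinite form (·,·), and ‖·‖ is the associated seminorm. We consider a map A : V → V, put D(x, y) = (Ax − Ay, x − y), and assume that for all x, y, w

$$\|Ax-Ay\|^2\le D(x,y),\qquad (Aw-Ay,\,x-w)\le10\,D(x,y). \tag{10}$$

Then A is 1-Lipschitz, and S = Id − A satisfies

$$\|Sx-Sy\|^2\le\|x-y\|^2-D(x,y). \tag{11}$$

In particular ‖ASⁱx‖ is nonincreasing in i. For an integer t ≥ 1 let

$$R_t(x)=\max_{0\le i\le t}\|S^ix-x\| .$$

This function is 2-Lipschitz in x, and R_t(x) ≤ t‖Ax‖.

**Lemma 4.1.** *Let Γ, ν ≥ 0. Assume that ‖Ax‖² ≤ 2Γ + 2ν², and that (Aw, x − w) ≤ 10Γ + ν‖x − w‖ for all w. Then R_t(x)² ≤ C(tΓ + t²ν²). For any y, these assumptions hold with Γ = D(x, y) and ν = ‖Ay‖.*

**Proof:** With y_i = Sⁱx and i < t,

$$\|y_{i+1}-x\|^2-\|y_i-x\|^2=2(Ay_i,x-y_i)+\|Ay_i\|^2\le22\Gamma+2\nu^2+2\nu R_t(x).$$

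We sum over i and solve the resulting quadratic inequality for R_t(x). The last assertion follows from (10). □

The next lemma is a discrete form of the regularizing effect, which is classical for subgradient flows [5]. For evolutions governed by angle-bounded operators, see [12] and the references there.

**Lemma 4.2.** *For all x and t ≥ 1, we have t‖ASᵗx‖ ≤ C R_t(x).*

**Proof:** By (10), (Aw − Ax, y − w) ≤ 10D(x, y). In the other direction,

$$(Ax-Aw,y-w)=D(x,w)+(Ax-Aw,y-x)\le D(x,w)+10D(y,w).$$

It follows that |(Ax − Aw, y − y′)| is at most C times the sum of D over all pairs among x, w, y, y′.

Let y_i = Sⁱx and v_i = ‖Ay_i‖. By (11), for s ≥ 0 and l ≥ 1,

$$\sum_{i\ge s}D(y_i,y_{i+l})\le\|y_s-y_{s+l}\|^2\le l^2v_s^2. \tag{12}$$

Consider the second difference

$$\sigma_i=(y_i-y_{i+l})-(y_{i+l}-y_{i+2l})=\sum_{j=0}^{l-1}(Ay_{i+j}-Ay_{i+j+l}).$$

We compute ‖σ_i‖² as the product of these two expressions. The term of index j is at most C times the sum of D over the pairs of points with indices among i, i+j, i+l, i+j+l, i+2l. Summing over i ≥ s with (12), and then over j, gives Σ_{i≥s}‖σ_i‖² ≤ Cl³v_s².

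The averages m_i^l = (y_i − y_{i+l})/l satisfy m_i^1 = Ay_i and m_i^l − m_i^{2l} = σ_i/(2l). By the triangle inequality over dyadic scales, whenever l is a power of 2,

$$\Big(\sum_{i\ge s}\|Ay_i-m_i^l\|^2\Big)^{1/2}\le C_1\sqrt l\,v_s .$$

Also ‖m_i^l‖ ≤ R_l(x)/l by (11). Keeping only the indices s ≤ i < 2s, we obtain

$$v_{2s}\le C_1\sqrt{l/s}\;v_s+R_l(x)/l .$$

Fix a power of two L ≥ 16C₁². If s ≥ L is a power of two, the choice l = s/L gives 2s·v_{2s} ≤ s·v_s/2 + 2LR_s(x). For s ≤ L we have s·v_s ≤ LR₁(x). By induction, s·v_s ≤ 4LR_s(x) for all powers of two. The general case follows by monotonicity. □

We now introduce long steps, with the inexactness that Section 5 will require. Let (h₀, …, h_{n−1}) be a word of duration T, and let ξ ≥ 0. A *run* of this word is a sequence x₀, …, x_n with

$$\|x_{k+1}-x_k+h_kB_k\|\le\xi .$$

Here B_k = Ax_k if h_k = 1. If h_k > 1, B_k is any vector such that

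$$\|B_k\|^2\le q\|Ax_k\|^2,\qquad (B_k-Ax_k,\,x_k-w)\ge-\tfrac12D(x_k,w)-q\|Ax_k\|^2\quad\text{for all }w. \tag{13}$$

To a run we attach the quantities

$$E=q\sum_{h_k>1}h_k^2\|Ax_k\|^2,\qquad M=\frac1T\sum_kh_kR_T(x_k)^2 .$$

The first bounds the quadratic overshoot of the long steps. The second will be controlled by the dissipation.

We first compare a run with the orbit of S, in the manner of the usual error estimates for monotone evolutions [11, 12]. Let y_i = Sⁱx₀, v_i = ‖Ay_i‖, s_k = h₀ + … + h_{k−1}, and

$$Z=\max_{0\le k\le n}\|x_k-y_{s_k}\|^2,\qquad \Theta=\sum_{k<n}\ \sum_{0\le i<h_k}D(x_k,y_{s_k+i}).$$

**Lemma 4.3.** *Every run satisfies*

$$Z+\Theta\le C\Big(E+\sum_{h_k>1}h_k^2v_{s_k}^2+T^2\xi^2\Big).$$

**Proof:** Write x, h, s, B for x_k, h_k, s_k, B_k. If h > 1 and 0 ≤ i < h, we split x − y_s at y_{s+i} and use (13) to get

$$(B-Ay_{s+i},\,x-y_s)\ge\tfrac12D(x,y_{s+i})-q\|Ax\|^2-h(\|B\|+v_s)v_s .$$

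Since x − hB − y_{s+h} = (x − y_s) − Σ_i(B − Ay_{s+i}), it follows that

$$\|x-hB-y_{s+h}\|^2\le\|x-y_s\|^2-\sum_{i<h}D(x,y_{s+i})+Ch^2\big(q\|Ax\|^2+v_s^2\big).$$

If h = 1, the same holds without the last term, by (11). Replacing x − hB by x_{k+1} adds at most 2ξ√Z. Summing over k, we see that both Z and Θ are at most C(E + Σ_{h_k>1} h_k²v_{s_k}²) + 2Tξ√Z. The lemma follows. □

**Proposition 4.4.** *There is an absolute constant q₀ such that, for q ≥ q₀, every run of a word W_j of (7) satisfies*

$$E\le q^{-1/2}M+T_j^4\,\xi^2 .$$

**Proof:** For j = 0 we have E = 0. Assume the claim for W_j, and consider a run of W_{j+1}. Put T = T_j, T′ = T_{j+1} and ℓ = b⁴T. Then b⁵T ≤ T′ ≤ 2bℓ, and the last letter h is at most T′/q. Let E₀, Z, Θ refer to the run *without its last step*, and let E, M refer to the whole run. No constant below depends on j, b or q.

*Step 1: the copies of W_j.* The long steps counted in E₀ start at times s_k ≥ ℓ and have h_k ≤ T. Hence the sum in Lemma 4.3 is at most TT′v_ℓ².

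We apply the induction hypothesis to each of the b⁵ copies. We bound h_kR_T(x_k)² by using Lemma 4.1 with each of the points y = y_{s_k+i}, 0 ≤ i < h_k. This gives

$$E_0\le Cq^{-1/2}\big(\Theta+TT'v_\ell^2\big)+b^5T^4\xi^2 .$$

If q₀ is large, Lemma 4.3 allows us to absorb Θ, and we obtain

$$E_0+Z\le C\big(b^{-5}T'^2v_\ell^2+b^{-10}T'^4\xi^2\big). \tag{14}$$

*Step 2: the speed of the orbit of S.* Let ℓ ≤ t ≤ T′ − h. For each k with s_k ≤ t/2, Lemma 4.2 applied from y_{s_k} gives

$$t\,v_t\le CR_{T'}(y_{s_k})\le C\big(R_{T'}(x_k)+2\sqrt Z\big).$$

The corresponding h_k add up to at least t/2. Squaring and averaging with these weights, we get

$$t^2v_t^2\le C\big((T'/t)M+Z\big). \tag{15}$$

For t = ℓ this yields T′²v_ℓ² ≤ C(b³M + b²Z). We insert this in (14) and absorb the term Cb^{−3}Z, which is possible since b ≥ q₀. The result is

$$E_0+Z\le Cb^{-2}\big(M+T'^4\xi^2\big). \tag{16}$$

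*Step 3: the last step.* Let t = ℓ + b⁵T ≥ T′/2 be the time at which the copies end, and let x be the iterate at that time. By (15), T′²v_t² ≤ C(M + Z). The iterate x′ from which the last step starts lies within ℓξ of S^ℓx. Lemma 4.2 therefore gives

$$\|Ax'\|\le CR_\ell(x)/\ell+\ell\xi\le C\big(v_t+\sqrt Z/\ell\big)+\ell\xi .$$

Using (16), we deduce

$$qh^2\|Ax'\|^2\le\frac Cq\big(M+b^2Z+T'^4\xi^2\big)\le\frac Cq\big(M+T'^4\xi^2\big).$$

Adding E₀, we find E ≤ (C/q)(M + T′⁴ξ²). For q₀ large this implies the claim for W_{j+1}. □

## 5. Proof of Proposition 3.2

In this section p⁰ = p̄, p¹, …, pⁿ are the iterates (2) along the word W_j = (h₀, …, h_{n−1}), with τ_k = h_k/16. We write a^k = a(p^k), d^k = p^{k+1} − p^k, Δ_k = ⟨a^k, d^k⟩, and μ² = Σ_kΔ_k. Let η ∈ (0, 1/T] be a number to be chosen. Until Step 5 we assume that

$$e(\bar p)\le\eta^2,\qquad\mu\le\eta. \tag{17}$$

The symbol O(s) denotes a quantity whose Euclidean norm is at most C_Λ T^C s. A pixelwise product of fields of sizes O(s) and O(s′) is O(ss′), so N enters none of these constants.

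Let I = {z : r_z > 0}. From (3) we have Σ_k‖d^k‖ = O(μ). Together with (1), this gives

$$p^k-\bar p=O(\mu),\quad a^k-a^0=O(\mu),\quad a^k-a^*=O(\eta),\quad(\bar p-p^*)|_I=O(\eta). \tag{18}$$

*Step 1: an operator with frozen coefficients.* Let V = {x ∈ Y : x_z·a\*_z = 0 for all z}, and let Π be the orthogonal projection onto V, which acts pixelwise. We equip V with the form

$$(x,y)=\langle\operatorname{div}x,\operatorname{div}y\rangle+\sum_zr_z\,x_z\cdot y_z=\langle x,Hy\rangle,\qquad Hy=-\Pi\nabla\operatorname{div}y+ry,$$

and call its seminorm ‖·‖_V. Define f(x) = f̄ − Hx and (Ax)_z = −ψ_z(f(x)_z), where

$$\begin{aligned}
\bar f_z&=a^0_z, & \psi_z(f)&=(f-|f|\bar p_z)/16 &&\text{if } z\notin I,\\
\bar f_z&=\Pi(a_z^0-|a^0_z|\bar p_z), & \psi_z(f)&=f/(16+r_z) &&\text{if } z\in I .
\end{aligned}$$

Then

$$(Ax-Ay,\,w-w')=\langle\psi(f(x))-\psi(f(y)),\ f(w)-f(w')\rangle .$$

For each z, with D_z = (ψ_z(f₁) − ψ_z(f₂))·(f₁ − f₂), we have

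$$(8+r_z)|\psi_z(f_1)-\psi_z(f_2)|^2\le D_z,\qquad(\psi_z(f_3)-\psi_z(f_2))\cdot(f_1-f_3)\le10D_z. \tag{19}$$

This is Lemma 2.1 if z ∉ I, and it is elementary if z ∈ I. Since ‖x‖_V² ≤ Σ(8 + r_z)|x_z|², the operator A satisfies (10).

Taking f₂ = 0 in (19) shows that Lemma 4.1 also applies with ν = 0 and Γ(x) = ⟨ψ(f(x)), f(x)⟩. Thus

$$R_T(x)^2\le CT\,\Gamma(x). \tag{20}$$

Finally, 16 + r_z ≤ 17Λr_z on I, so that

$$\sum_{z\in I}(16+r_z)|(Ax)_z|^2\le17\Lambda\|Ax\|_V^2. \tag{21}$$

*Step 2: the points x_k = Π(p^k − p̄) form a run.* For z ∈ I, the component of d^k_z along a\*_z has size at most

$$\Lambda\big(a_z^k\cdot d_z^k+|a_z^k-a_z^*|\,|d_z^k|\big).$$

Hence d^k − Πd^k = O(ημ), and therefore a^k = a⁰ + ∇div x_k + O(ημ).

Outside I we have a^k = O(η) and a^k = f(x_k) + O(ημ). There (2) gives

$$x_{k+1}-x_k=h_k\psi(f(x_k))+O(\eta\mu).$$

On I we apply Π to (2), and use that Πp̄ = Π(p̄ − p\*) = O(η). With (18) this yields

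$$\frac{x_{k+1}-x_k}{\tau_k}=\Pi a^k-|a^k|\Pi\bar p-|a^k|x_{k+1}=f(x_k)-r(x_{k+1}-x_k)+O(\eta\mu).$$

In both cases,

$$x_{k+1}-x_k=-h_kB_k+O(\eta\mu),\qquad(B_k)_z=\frac{16+r_z}{16+h_kr_z}\,(Ax_k)_z. \tag{22}$$

The same estimate holds for d^k in place of x_{k+1} − x_k.

If h_k = 1, then B_k = Ax_k. In general B_k − Ax_k is supported in I, where it is bounded pixelwise by |Ax_k|. By (21), ‖B_k‖_V² ≤ 36Λ‖Ax_k‖_V². Moreover D(x_k, w) ≥ Σ_I |f(x_k)_z − f(w)_z|²/(16 + r_z), so that

$$(B_k-Ax_k,\,x_k-w)\ge-\sum_{z\in I}|(Ax_k)_z|\,|f(x_k)_z-f(w)_z|\ge-\tfrac12D(x_k,w)-\tfrac{17}2\Lambda\|Ax_k\|_V^2 .$$

As q ≥ 36Λ, condition (13) holds, and (x_k) is a run with ξ = O(ημ). If q₁ ≥ q₀, Proposition 4.4 and (20) give

$$E\le Cq^{-1/2}\sum_kh_k\Gamma(x_k)+O(\eta\mu^2). \tag{23}$$

*Step 3: comparison with the true dissipation.* The pixels of I contribute h_kΣ_I(16 + r_z)|(Ax_k)_z|² to h_kΓ(x_k). Over the long steps, these contributions add up to at most E, by (21). For a unit step, (22), (18) and (3) bound the contribution by 4Δ_k + O(ημ²).

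A pixel z ∉ I contributes τ_kQ_z(f(x_k)_z), where Q_z(f) = f·(f − |f|p̄_z). By (4), Q_z(f) ≤ 2Q_z(a) + 5|f − a|². We use this with a = a^k_z, recalling that f(x_k) − a^k = O(ημ) outside I. By (2),

$$\tau_kQ_z(a_z^k)=a_z^k\cdot d_z^k+\tau_k|a_z^k|\sum_{i\le k}\big(a_z^i\cdot d_z^i+(a_z^k-a_z^i)\cdot d_z^i\big).$$

Since a^k = O(η) outside I, the last term sums over z ∉ I to O(ημ²). Altogether,

$$\sum_kh_k\Gamma(x_k)\le C\mu^2+E+O(\eta\mu^2). \tag{24}$$

*Step 4: the energy.* We fix the absolute constant q₁ so large that (23) and (24) imply E ≤ μ²/8 + O(ημ²). By (22) and (13),

$$\sum_{h_k>1}\tfrac12\|\operatorname{div}d^k\|^2\le E+O(\eta\mu^2).$$

We now choose η = c_Λ T^{−C} so small that the right-hand side is at most μ²/4. Each unit step lowers F by at least Δ_k/2. Hence (3) gives, for every l ≤ n,

$$e(p^l)\le e(\bar p)-\tfrac12\sum_{k<l}\Delta_k+\tfrac14\mu^2 .$$

In particular,

$$e(p^n)\le e(\bar p)-\tfrac14\mu^2,\qquad\mu^2\le4e(\bar p),\qquad e(p^l)\le2e(\bar p). \tag{25}$$

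*Step 5: removing the assumption on μ.* Suppose only that e(p̄) ≤ η²/8. This is the hypothesis of the proposition, and it defines its constants c_Λ and κ. Move the starting point along the segment from p\* to p̄. By convexity its excess stays at most η²/8.

The number μ depends continuously on the starting point, and vanishes at the fixed point p\*. Whenever μ² ≤ η², (25) gives μ² ≤ η²/2. So μ never reaches η, and (17) and (25) hold at p̄.

*Step 6: the rate.* Put t = T/16, and choose k with Δ_k/τ_k ≤ μ²/t. By (3), e(p̄) ≤ e(p^k) + μ². By (5), and since μ²t ≤ 1,

$$e(\bar p)\le\frac{2N\mu}{\sqrt t}+3\mu^2\le\frac{5N\mu}{\sqrt t}.$$

Hence μ²/4 ≥ t·e(p̄)²/(100N²), and (25) completes the proof. □

*Remark.* For a fixed image, an error bound can improve the exponent in estimates such as (6). The long steps keep this improvement, with t_n in place of n.

Suppose that the distance from any p ∈ P to the set of minimizers is at most C′e(p)^α, with 0 < α ≤ 1/2. Take the nearest minimizer p\* in (5). At the pixels where τ|a_z| ≤ 1, bound a_z·(p\*_z − p_z) by (|a_z|γ_z|p\*_z − p_z|)^{1/2}. Step 6 then gives

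$$e(\bar p)\le C''\mu\,t^{-1/2}e(\bar p)^{\alpha/2}+3\mu^2 .$$

Since t·e(p̄)^{1−α} ≤ 1, each word lowers the excess by at least a constant times t·e(p̄)^{2−α}. The algorithm of Section 3 therefore satisfies e(pⁿ) ≤ C‴t_n^{−1/(1−α)}, where the constants now depend on the data.
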